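# On Costa's Corner Points for Gaussian Interference Channels with More Than Two Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A corner point of the capacity region of a $K$-user Gaussian interference channel (GIC) is obtained by maximizing the rates one after another in a prescribed order. For two users and weak interference, these points are given by Costa's formula, which was proved by Polyanskiy and Wu. With more users the interfering signals can align, so a receiver that operates at its single-user capacity need not decode the individual interferers.

We derive an outer bound that holds whenever every user is heard at the first receiver of the ordering. It passes through the successive-decoding point of that receiver with finite slopes, and it is tight under explicit conditions on the other gains. It determines the corner points of all $K!$ orderings for three families:

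- symmetric GICs with power $P$ and cross-link gain $0<a\le 1+P$;
- weak GICs whose cross-link gains depend only on the transmitter;
- equal-power GICs whose cross-link gains lie in $(0,1/\sqrt{K-1}\,]$.

For every weak three-user GIC, it settles at least three of the six orderings. At each of these points, the weighted sum-capacity is found for a cone of weights with non-empty interior, and every code sequence achieving the point reveals all the messages to the first receiver up to $o(n)$ nats. As an application, we find the high-SNR growth of the gap between the sum-capacity and the total rate at the corner points of the symmetric channel.

## 1. Introduction

The real-valued $K$-user GIC in standard form is

$$
Y_k=X_k+\sum_{j\ne k}\sqrt{a_{kj}}\,X_j+Z_k,\qquad k=1,\dots,K, \tag{1}
$$

where the cross-link gains $a_{kj}\ge0$ are constant and the noise samples are i.i.d. standard Gaussian. We set $a_{kk}=1$. The messages $M_1,\dots,M_K$ are independent and uniform. Transmitter $k$ maps $M_k$ to a codeword $X_k\in\mathbb R^n$ with $\mathbb E\|X_k\|^2\le nP_k$, where $P_k>0$, and receiver $k$ decodes $M_k$. The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average error probability. Logarithms are natural.

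The channel is *weak* if $0<a_{kj}<1$ for all $j\neq k$. It is *symmetric* if all the powers equal $P$ and all the cross-link gains equal $a$.

The *corner point* of the ordering $(1,\dots,K)$ is the lexicographic maximum of $\mathcal C$. User 1 transmits at its single-user capacity $C_1=\frac12\log(1+P_1)$, user 2 takes the largest rate that remains possible, and so on. Other orderings are handled by relabeling the users. Sason [1] posed two questions about the corner points of a two-user GIC. Their counterparts for $K$ users are as follows.

**Question 1.** What rate is left for user $k$ after users $1,\dots,k-1$ have maximized their rates in turn?

**Question 2.** Does operation at a corner point force receiver 1 to learn all $K$ messages?

A candidate answer comes from successive decoding at receiver 1, in the order $K,\dots,1$. Define

$$
N_0=1,\qquad N_k=1+\sum_{j=1}^k a_{1j}P_j,\qquad
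R_k^*=\frac12\log\frac{N_k}{N_{k-1}}=\frac12\log\Bigl(1+\frac{a_{1k}P_k}{N_{k-1}}\Bigr). \tag{2}
$$

Thus $R_1^*=C_1$. This paper proves the converse for $R^*=(R_1^*,\dots,R_K^*)$ whenever $a_{12},\dots,a_{1K}>0$, and gives conditions under which $R^*$ is achievable.

### 1.1 Two users

Costa [2] asserted that $(C_1,R_2^*)$ is a corner point of a weak two-user GIC. A gap in the argument was found in [3], and bounds that become tight at high SNR were derived in [1]. Polyanskiy and Wu [4] proved the assertion by optimal transport: if $R_1\ge C_1-\varepsilon$, then $R_2\le R_2^*+O(\sqrt\varepsilon)$. Bustin, Poor and Shamai [5] approached it through the minimum mean-square error (MMSE) of capacity-achieving codes, and Rioul [6] gave another derivation. Gohari, Nair and Ng [7] bounded the slope of the capacity region at this point.

Applied to the pair $(1,k)$ in a weak $K$-user GIC, these results show that $R_1=C_1$ implies

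$$
R_k\le\frac12\log\Bigl(1+\frac{a_{1k}P_k}{1+P_1}\Bigr). \tag{3}
$$

For $k\ge3$, this bound is strictly larger than $R_k^*$.

### 1.2 More than two users

For $K\ge3$, the known results include constant-gap approximations for many-to-one channels [8] and, outside an outage set, for symmetric channels [9]. They also include the symmetric capacity region under very strong interference [10], the symmetric generalized degrees of freedom [11], and the sum-capacity of degraded and certain one-sided channels [12], [13]. To our knowledge, the corner points of weak $K$-user GICs have not been determined before.

The obstacle is interference alignment. Receiver 1 can remove the *sum* of the interfering codewords without decoding any one of them.

**Example 1.** Let $K=3$, $a_{12}=a_{13}=a\in(0,1)$ and $P_2=P_3$, and let the other cross-link gains be zero. Suppose that $x=aP_2/(1+P_1)>1$. As in [8], let users 2 and 3 use the same lattice. Receiver 1 decodes their sum while treating its own signal as noise, and then subtracts the sum. Loeliger's lattice codes [14] achieve

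$$
(R_1,R_2,R_3)=\bigl(C_1,\ \tfrac12\log x,\ \tfrac12\log x\bigr).
$$

For $x>1+\sqrt2$, the sum $R_2+R_3$ exceeds $R_2^*+R_3^*=\frac12\log(1+2x)$. Hence the multiple-access bound of receiver 1 can fail even when $R_1=C_1$.

Moreover, user 2 is within $1/(2x)$ of $R_2^*$, while user 3 has an arbitrarily large rate instead of $R_3^*<\frac12\log2$. By Theorems 1 and 2 below, $R^*$ is nevertheless the corner point of this channel. A constant-gap approximation of $\mathcal C$ therefore cannot locate its corner points.

The main new ingredient of this paper is Lemma 3. Roughly, it says that if the sum of a capacity-achieving code and an independent signal can be decoded, then so can each summand. The lemma is linear in the relevant deficits, which allows it to be applied repeatedly.

### 1.3 Organization

Section 2 derives the outer bound and determines the corner points. Section 3 considers the excess of the sum-capacity over the total rate at these points. Section 4 summarizes the results and lists cases that they do not cover.

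## 2. On the Corner Points of a $K$-User GIC

We start with the converse. Its only assumption concerns the links into receiver 1.

**Theorem 1.** *Consider a $K$-user GIC with $a_{12},\dots,a_{1K}>0$, and let*

$$
b=\min_{1\le j\le K}a_{1j},\qquad \gamma=\min_{1\le k<K}\frac{N_k-1}{N_k^2},\qquad L=\frac{10^4}{b\,\gamma^4}. \tag{4}
$$

1. *If $\mu_1,\dots,\mu_K\ge0$ and $\mu_k\ge L\mu_{k+1}$ for all $k<K$, then every $R\in\mathcal C$ satisfies*
$$
\sum_{k=1}^K\mu_kR_k\le\sum_{k=1}^K\mu_kR_k^*. \tag{5}
$$

2. *If $R\in\mathcal C$, $\varepsilon\ge0$, and $R_j\ge R_j^*-\varepsilon$ for all $j<k$, then*
$$
R_k\le R_k^*+2L^{k-1}\varepsilon. \tag{6}
$$

3. *Every code sequence whose rates tend to $R$ and whose error probability vanishes satisfies*
$$
\limsup_{n\to\infty}\frac1nH(M_1,\dots,M_K\mid Y_1)\le\sum_{k=1}^KL^{K-k}(R_k^*-R_k). \tag{7}
$$

No attempt is made to optimize $L$. The proof relies on three lemmas.

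### 2.1 Signals superposed on a capacity-achieving code

In this subsection, $V$ and $W$ are independent random vectors in $\mathbb R^n$ that take finitely many values. We assume that $\mathbb E\|V\|^2\le nP$ with $P>0$, and $\gamma$ denotes any number with $0<\gamma\le P/(1+P)^2$. No power constraint is imposed on $W$. The vectors $Z,Z',Z''$ are standard Gaussian, independent of each other and of $(V,W)$.

For $0\le s\le1$, let $Y(s)=W+sV+Z$, and define

$$
\psi(s)=I\bigl(W;Y(s)\bigr),\qquad m(s)=\mathbb E\bigl\|W-\mathbb E[W\mid Y(s)]\bigr\|^2,
$$

$$
D(s)=\frac n2\log(1+s^2P)-I(V;sV+Z).
$$

We also write

$$
S=V+W,\qquad Y=S+Z,\qquad D=D(1),\qquad \Lambda=I(S;S+Z'\mid Y).
$$

The quantity $D\ge0$ is the gap of $V$ to capacity. The quantity $\Lambda$ is the information about $S$ in a second observation, and it is small when $S$ can be decoded from $Y$.

We use the gradient formula of Palomar and Verdú [15]. For a finitely valued vector $X$ and a smoothly varying real matrix $G(s)$, it states that

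$$
\frac{d}{ds}I(X;GX+Z)=\mathbb E\bigl\langle G\widetilde X,\,G'\widetilde X\bigr\rangle,
\qquad \widetilde X=X-\mathbb E[X\mid GX+Z]. \tag{8}
$$

A special case is the I-MMSE relation [16]: the derivative of $I(X;\sqrt t\,X+Z)$ in $t$ is half the MMSE. By averaging, this relation also holds conditionally on side information, provided that $Z$ is independent of $X$ and the side information jointly.

The first lemma shows that attenuating $V$ reveals information about $W$ at a rate comparable to the MMSE, up to an error controlled by $D$.

**Lemma 1.** *For $0<u\le\frac12$,*

$$
\frac\gamma4\int_{1-u}^1m(s)\,ds\le\psi(1-u)-\psi(1)+\frac{2D}{\gamma}. \tag{9}
$$

*Proof.* Fix $s\in(0,1]$, and let

$$
A=sV+Z,\qquad q=\frac1{1+s^2P},\qquad V^\circ=V-\mathbb E[V\mid A],\qquad r=\mathbb E[V\mid A]-sPqA.
$$

By (8), $D'(s)=s\bigl(nPq-\mathbb E\|V^\circ\|^2\bigr)$. The vectors $V^\circ$ and $r$ are orthogonal. Their sum is $qV-sPqZ$, whose second moment is at most $nPq$. Hence

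$$
D'(s)\ge s\,\mathbb E\|r\|^2\ge0. \tag{10}
$$

For a random vector $\xi$, write $\widetilde\xi=\xi-\mathbb E[\xi\mid Y(s)]$. Since $W$ is independent of $(V,A)$, we have $\mathbb E[V^\circ\mid A,W]=0$. Thus $V^\circ$ is orthogonal to $\widetilde W$ and $\widetilde r$, and $\mathbb E[V^\circ\mid Y(s)]=0$. Also $\widetilde A=-\widetilde W$, because $A+W=Y(s)$. With $\rho=s\widetilde r$, the decomposition $V=V^\circ+sPqA+r$ therefore gives

$$
s\widetilde V=sV^\circ-(1-q)\widetilde W+\rho .
$$

Apply (8) to both terms of $\psi(s)=I(V,W;Y(s))-I(V;A)$. This yields

$$
\begin{aligned}
-s\psi'(s)&=-\mathbb E\langle\widetilde W+s\widetilde V,\ s\widetilde V\rangle+s^2\,\mathbb E\|V^\circ\|^2\\
&=\mathbb E\bigl\langle q\widetilde W+\rho,\ (1-q)\widetilde W-\rho\bigr\rangle\\
&=\beta\,m(s)+(1-2q)\,\mathbb E\langle\widetilde W,\rho\rangle-\mathbb E\|\rho\|^2,
\end{aligned}
$$

where $\beta=q(1-q)$. Since $(1-2q)^2=1-4\beta$, the absolute value of the middle term is at most

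$$
\frac\beta2\,m(s)+\frac{1-4\beta}{2\beta}\,\mathbb E\|\rho\|^2 .
$$

By (10), $\mathbb E\|\rho\|^2\le s^2\,\mathbb E\|r\|^2\le sD'(s)$. Consequently,

$$
-\psi'(s)\ge\frac{\beta}{2s}\,m(s)-\frac{D'(s)}{2\beta}.
$$

Finally, $\beta=s^2P/(1+s^2P)^2\ge s^2\gamma$. For $s\ge\frac12$, we obtain

$$
-\psi'(s)\ge\frac\gamma4\,m(s)-\frac2\gamma\,D'(s).
$$

Integration over $[1-u,1]$ proves (9), since $D(1-u)\ge0$. ∎

The second lemma is a quantitative form of the two-user phenomenon in [4], [5]. A receiver that decodes $V$ at capacity also learns the total signal $S$.

**Lemma 2.** *Let $\eta=\frac n2\log(1+P)-I(V;Y)$. Then*

$$
\Lambda\le H(V\mid Y)+\frac{8\eta}{\gamma^2}. \tag{11}
$$

*Proof.* The independence of $V$ and $W$ gives

$$
\psi(0)-\psi(1)=I(V;W\mid Y)=I(V;Y\mid W)-I(V;Y)=\eta-D .
$$

In particular, $0\le D\le\eta$. As an observation of $W$, the vector $Y(s)$ is a degraded version of $Y(0)$. Hence $\psi(\frac12)\le\psi(0)$ and $m(s)\ge m(0)$. Lemma 1 with $u=\frac12$ now gives

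$$
\frac\gamma8\,m(0)\le\eta-D+\frac{2D}\gamma\le\frac{2\eta}{\gamma}.
$$

By the chain rule and the conditional I-MMSE relation,

$$
\Lambda\le H(V\mid Y)+I(W;W+Z'\mid W+Z)\le H(V\mid Y)+\tfrac12m(0).
$$

Combining the last two displays proves (11). ∎

The third lemma limits alignment with a capacity-achieving code.

**Lemma 3.** *For every $t>0$,*

$$
I\bigl(W;\sqrt t\,W+Z''\mid Y\bigr)\le\Bigl(2+\frac{128\,t}{\gamma^2}\Bigr)\Bigl(\Lambda+\frac{2D}{\gamma}\Bigr). \tag{12}
$$

The idea is to compare two orders of magnitude. By Lemma 1, attenuating $V$ by the factor $1-u$ is worth about $u$ times the MMSE of $W$. A receiver that knows $S$ can simulate this attenuation by observing $W$ at an SNR of order $u^2$, which is worth only about $u^2$ times the MMSE. The MMSE must therefore be small.

*Proof.* Let $O=(Y,S+Z')$, $W_t=\sqrt t\,W+Z''$ and $\varphi(t)=I(W;W_t\mid O)$. By the I-MMSE relation, $2\varphi'(t)$ is the MMSE of $W$ given $(O,W_t)$. Thus $\varphi$ is non-decreasing and concave, with $\varphi(0)=0$.

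For $0<v\le\frac12$, the pair $(O,W_{2v^2})$ determines the vector

$$
\frac{1-v}{2}\bigl(Y+S+Z'\bigr)+\frac{W_{2v^2}}{\sqrt2}
=W+(1-v)V+\frac{1-v}{2}(Z+Z')+\frac{Z''}{\sqrt2}.
$$

The noise on the right is white Gaussian, independent of $(V,W)$, and has variance $\frac12((1-v)^2+1)\le1$. Adding independent Gaussian noise produces a vector that has the same joint law with $W$ as $Y(1-v)$. Data processing, for the MMSE and for mutual information, gives

$$
2\varphi'(2v^2)\le m(1-v), \tag{13}
$$

$$
\psi(1-v)\le I(W;O,W_{2v^2})\le\psi(1)+\Lambda+\varphi(2v^2). \tag{14}
$$

The last step uses $I(W;S+Z'\mid Y)\le I(W,S;S+Z'\mid Y)=\Lambda$.

Set $u=\gamma/16$, $t_0=2u^2=\gamma^2/128$ and $J=\int_{1-u}^1m(s)\,ds$. By (13),

$$
\varphi(t_0)=\int_0^u4v\,\varphi'(2v^2)\,dv\le2uJ=\frac\gamma8J. \tag{15}
$$

Combining (9), (14) and (15) yields

$$
\frac\gamma4J\le\Lambda+\frac\gamma8J+\frac{2D}\gamma .
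$$

Therefore $\varphi(t_0)\le\frac\gamma8J\le\Lambda+2D/\gamma$. Monotonicity and concavity imply that $\varphi(t)\le(1+t/t_0)\varphi(t_0)$. Since

$$
I(W;W_t\mid Y)\le I(W;S+Z',W_t\mid Y)\le\Lambda+\varphi(t),
$$

inequality (12) follows. ∎

### 2.2 Proof of Theorem 1

Consider a code sequence whose rates tend to $R$ and whose error probability vanishes. Define

$$
V_k=\sqrt{a_{1k}}\,(X_k-\mathbb EX_k),\qquad U_k=V_1+\dots+V_k,\qquad T_k=U_k+Z_1 .
$$

Up to a constant, $T_k$ is the output of receiver 1 after users $k+1,\dots,K$ have been removed. The $V_j$ are independent and centered, so $\mathbb E\|U_k\|^2\le n(N_k-1)$. Let $d_0=0$, and let

$$
d_k=\frac12\log N_k-\frac1nI(U_k;T_k)\ge0,\qquad h_k=\frac1nH(M_k\mid T_k)\ge0 .
$$

The chain rule gives $I(U_k;T_k)=I(M_k;T_k)+I(U_{k-1};T_{k-1})$, where $U_0=0$. Hence

$$
R_k-R_k^*=d_{k-1}-d_k+h_k+o(1). \tag{16}
$$

Since $nh_k=H(M_k\mid Y_1,M_{k+1},\dots,M_K)$, we also have

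$$
\sum_{k=1}^Kh_k=\frac1nH(M_1,\dots,M_K\mid Y_1). \tag{17}
$$

Revealing other messages to a receiver cannot increase its equivocation. Fano's inequality therefore gives, for every $k$,

$$
H(M_1\mid T_k)=o(n),\qquad H(M_k\mid X_k+Z'')=o(n). \tag{18}
$$

In particular, $h_1=o(1)$. We now bound $h_{k+1}$ for $1\le k<K$ by splitting the sum $S=U_{k+1}$ in two different ways.

*First splitting.* Apply Lemma 2 with $V=V_1$, $W=V_2+\dots+V_{k+1}$ and $P=P_1$. By (18), $H(V\mid Y)=o(n)$, and

$$
\eta=nC_1-H(M_1)+H(M_1\mid T_{k+1})\le nd_1+o(n).
$$

Therefore,

$$
\Lambda=I(U_{k+1};U_{k+1}+Z'\mid T_{k+1})\le\frac{8nd_1}{\gamma^2}+o(n). \tag{19}
$$

*Second splitting.* Apply Lemma 3 with $V=U_k$, $W=V_{k+1}$, $P=N_k-1$ and $t=1/a_{1,k+1}$. The quantity $\Lambda$ is the same as in (19), and now $D=nd_k$. The observation $W_t$ equals $X_{k+1}+Z''$ up to a constant. Thus (18) gives

$$
nh_{k+1}\le I(M_{k+1};W_t\mid T_{k+1})+H(M_{k+1}\mid W_t)=I(W;W_t\mid T_{k+1})+o(n).
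$$

Since $b\le1$ and $\gamma\le\frac14$, inequalities (12) and (19) imply that

$$
h_{k+1}\le\frac{129}{b\gamma^2}\Bigl(\frac{8d_1}{\gamma^2}+\frac{2d_k}{\gamma}\Bigr)+o(1)\le c\,(d_1+d_k)+o(1),
\qquad c=\frac{1032}{b\gamma^4}. \tag{20}
$$

*Summation.* Let $\mu$ be as in the theorem, and set $\mu_{K+1}=0$. By (16) and (20),

$$
\begin{aligned}
\sum_{k=1}^K\mu_k(R_k-R_k^*+h_k)
&=-\sum_{k=1}^K(\mu_k-\mu_{k+1})d_k+2\sum_{k=1}^K\mu_kh_k+o(1)\\
&\le-\sum_{k=1}^K\bigl(\mu_k-(1+2c)\mu_{k+1}\bigr)d_k+2c\,d_1\sum_{k=2}^K\mu_k+o(1).
\end{aligned}
$$

We have $\sum_{k\ge2}\mu_k\le2\mu_2$ and $L\ge1+6c$. The total coefficient of each $d_k$ is therefore non-positive, and

$$
\sum_{k=1}^K\mu_k(R_k-R_k^*)+\sum_{k=1}^K\mu_kh_k\le o(1). \tag{21}
$$

Dropping the second sum proves (5) for achievable rates, and hence for their closure. For (6), use (5) with $\mu_j=L^{k-j}$ for $j\le k$ and $\mu_j=0$ for $j>k$. For (7), use (21) with $\mu_k=L^{K-k}\ge1$, together with (17). ∎

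**Remark 1.** For $K=2$, the argument gives a short proof of Costa's formula with a bound that is linear in $\varepsilon$. We claim novelty of the conclusion only for $K\ge3$.

### 2.3 Tightness of the bound

For $k\ge2$, let

$$
\theta_k=\min\Bigl\{1,\ \frac{1+a_{k1}P_1}{1+P_1}\Bigr\}.
$$

**Theorem 2.** *Consider a $K$-user GIC with $a_{12},\dots,a_{1K}>0$. Assume either that the channel is symmetric with $1\le a\le1+P$, or that each $k\ge2$ satisfies at least one of the conditions*

$$
a_{kj}\ge\theta_k\,a_{1j}\quad\text{for all }j=k,\dots,K, \tag{22}
$$

$$
a_{1k}\Bigl(1+\sum_{j\ne k}a_{kj}P_j\Bigr)\le N_{k-1}. \tag{23}
$$

*Then the following hold.*

1. *The corner point of the ordering $(1,\dots,K)$ is $R^*$.*
2. *For all the weights in Theorem 1, $\ \max_{R\in\mathcal C}\sum_k\mu_kR_k=\sum_k\mu_kR_k^*$.*
3. *Every code sequence that achieves $R^*$ satisfies $H(M_1,\dots,M_K\mid Y_1)=o(n)$.*

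*Proof.* By Theorem 1, it suffices to show that $R^*\in\mathcal C$. For a set $\mathcal S$ of users, write

$$
R^*(\mathcal S)=\sum_{j\in\mathcal S}R_j^*,\qquad Q_k(\mathcal S)=\sum_{j\in\mathcal S}a_{kj}P_j .
$$

We use independent Gaussian codebooks. As in [17], [18], receiver $k$ treats a set $\mathcal F\not\ni k$ of users as noise and jointly decodes the others. By the random-coding theorem for the multiple-access channel, it suffices to find for each $k$ a set $\mathcal F$ such that

$$
e^{2R^*(\mathcal S)}\le1+\frac{Q_k(\mathcal S)}{1+Q_k(\mathcal F)}\qquad\text{for all }\mathcal S\text{ disjoint from }\mathcal F. \tag{24}
$$

If $\mathcal S\subseteq\{k,\dots,K\}$ and $j\in\mathcal S$, then $N_{j-1}\ge N_{k-1}+Q_1(\{i\in\mathcal S:i<j\})$. Substitution in (2) gives a telescoping product, so

$$
e^{2R^*(\mathcal S)}\le1+\frac{Q_1(\mathcal S)}{N_{k-1}}. \tag{25}
$$

With $k=1$, this verifies (24) at receiver 1 for $\mathcal F=\emptyset$. At a receiver that satisfies (23), take $\mathcal F$ to consist of all the other users.

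Suppose that receiver $k$ satisfies (22). Choose $\mathcal F\subseteq\{1,\dots,k-1\}$ to minimize

$$
g(\mathcal F)=\bigl(1+Q_k(\mathcal F)\bigr)e^{-2R^*(\mathcal F)},
$$

and let $\nu=1+Q_k(\mathcal F)$. Then $g(\mathcal F)\le\min\{g(\emptyset),g(\{1\})\}=\theta_k$.

Given $\mathcal S$ disjoint from $\mathcal F$, let $\mathcal S_1=\{j\in\mathcal S:j<k\}$, $\mathcal S_2=\mathcal S\setminus\mathcal S_1$ and $y=\nu e^{2R^*(\mathcal S_1)}$. The inequality $g(\mathcal F\cup\mathcal S_1)\ge g(\mathcal F)$ says that $\nu+Q_k(\mathcal S_1)\ge y$. Furthermore,

$$
y=g(\mathcal F)\,e^{2R^*(\mathcal F\cup\mathcal S_1)}\le\theta_kN_{k-1}.
$$

It follows from (22) and (25) that

$$
\nu+Q_k(\mathcal S)\ge y+\theta_kQ_1(\mathcal S_2)\ge y\Bigl(1+\frac{Q_1(\mathcal S_2)}{N_{k-1}}\Bigr)\ge\nu\,e^{2R^*(\mathcal S)},
$$

which is (24).

Finally, let the channel be symmetric with $1\le a\le1+P$. Then $R_1^*\ge\dots\ge R_K^*$. For every receiver $k$ and every set $\mathcal S$ of $\ell\ge1$ users,

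$$
e^{2R^*(\mathcal S)}\le N_\ell=1+P+(\ell-1)aP\le1+Q_k(\mathcal S).
$$

Hence (24) holds with $\mathcal F=\emptyset$. ∎

Under the assumptions of Theorem 2, the first item answers Question 1. The third answers Question 2 affirmatively in the sense of equivocation. The second shows that $R^*$ is also a corner in the geometric sense, since the normal cone of $\mathcal C$ at $R^*$ has non-empty interior.

**Corollary 1.** *Formula (2), with the users relabeled, gives the corner point of every ordering in each of the following cases.*

1. *The channel is symmetric and $0<a\le1+P$. The corner points are then the permutations of*
$$
R_1^*=\frac12\log(1+P),\qquad R_k^*=\frac12\log\Bigl(1+\frac{aP}{1+P+(k-2)aP}\Bigr),\quad k=2,\dots,K. \tag{26}
$$
2. *The powers are arbitrary and $a_{kj}=a_j\in(0,1)$ for all $k\ne j$, or the parameters lie in a sufficiently small neighborhood of such a channel.*
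3. *The powers are equal and all the cross-link gains lie in $(0,1/\sqrt{K-1}\,]$.*

*For an arbitrary weak three-user GIC, the formula gives the corner point of the ordering $(i,j,k)$ whenever $a_{jk}\ge a_{ik}$. This covers at least three of the six orderings.*

*Proof.* In the first case, (22) holds if $a\le1$, and the range $1\le a\le1+P$ is part of Theorem 2.

In the second case, $\theta_k<1$. Thus (22) holds with strict inequalities for every ordering, and it persists under small perturbations.

In the third case, the left side of (23) is at most $1/\sqrt{K-1}+P\le N_1\le N_{k-1}$.

For a weak three-user GIC and the ordering $(1,2,3)$, condition (22) always holds at receiver 3. It holds at receiver 2 if $a_{23}\ge a_{13}$. For each choice of the last user, at least one of the two orders of the other users meets this requirement. ∎

**Remark 2.** The range $0<a\le1+P$ is exactly the range of positive gains in which (26) is valid. For larger $a$, the rate $R_2^*$ exceeds the single-user capacity.

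**Example 2.** Consider the symmetric three-user GIC with $P=100$ and $a=0.5$. Its corner points are the permutations of $(3.329,\,0.290,\,0.206)$ bits per channel use. For the third rate, the two-user bound (3) gives only $0.290$ bits.

## 3. The Excess Rate for a Symmetric $K$-User GIC

Following [1], let $\Delta$ be the sum-capacity $C_{\rm sum}$ minus the largest total rate at a corner point. For a symmetric GIC with $0<a\le1+P$, Corollary 1 gives

$$
\Delta(P,a)=C_{\rm sum}(P,a)-\frac12\log\bigl(1+P+(K-1)aP\bigr). \tag{27}
$$

Time division with power control achieves $\frac12\log(1+KP)$, so $\Delta(P,a)>0$ for $0<a<1$.

To study high SNR, let $a=P^{\alpha-1}$ with $\alpha\ge0$, and define

$$
\delta_K(\alpha)=\limsup_{P\to\infty}\frac{\Delta(P,P^{\alpha-1})}{\log P}.
$$

We rely on two published results. Jafar and Vishwanath [11] proved that

$$
\limsup_{P\to\infty}\frac{C_{\rm sum}(P,P^{\alpha-1})}{\frac K2\log P}=
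\begin{cases}
\min\bigl\{\max\{\alpha,1-\alpha\},\,1-\frac\alpha2\bigr\},&0\le\alpha<1,\\[2pt]
1/K,&\alpha=1,\\[2pt]
\min\{\frac\alpha2,1\},&\alpha>1.
\end{cases} \tag{28}
$$

Sridharan, Jafarian, Vishwanath and Jafar [10] proved that all the users can achieve $\frac12\log(1+P)$ simultaneously if $a\ge(1+P)^2/P$.

**Theorem 3.** *For the symmetric GIC with $K\ge2$ users,*

$$
\delta_K(\alpha)=
\begin{cases}
\frac12\bigl(K(1-\alpha)-1\bigr),&0\le\alpha\le\frac12,\\[2pt]
\frac12(K\alpha-1),&\frac12\le\alpha\le\frac23,\\[2pt]
\frac14\bigl(K(2-\alpha)-2\bigr),&\frac23\le\alpha<1,\\[2pt]
\frac14(K-2)\,\alpha,&1<\alpha\le2,\\[2pt]
0,&\alpha=1\ \text{ or }\ \alpha>2.
\end{cases} \tag{29}
$$

*Proof.* If $\alpha\le2$ and $P\ge1$, then $a\le P$, so (27) applies. The subtracted term, divided by $\log P$, tends to $\frac12\max\{1,\alpha\}$. Combining this limit with (28) gives (29).

If $\alpha>2$, then $a\ge(1+P)^2/P$ for all large $P$. The capacity region is then a cube, and $\Delta=0$. ∎

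For $K=2$, (29) reduces to the expression in [1, Theorem 2]. For $K\ge3$, the new converse is needed in the range $1<\alpha\le2$. There, the two-user bounds allow each of the users $3,\dots,K$ a rate of about $\frac{\alpha-1}2\log P$ at the corner. By (26), their actual rates stay bounded, and $R_k^*\to\frac12\log\frac{k-1}{k-2}$. The excess rate is unbounded in this range, whereas it is zero for two users.

**Remark 3.** For $K\ge3$, the discontinuity of $\delta_K$ at $\alpha=2$ reflects an abrupt change at finite SNR. At $a=1+P$, the first two users achieve their single-user capacities, and each remaining user is left with less than half a bit. At $a=2+P+1/P$, all $K$ users achieve their single-user capacities [10].

## 4. Summary and Outlook

We have shown that a receiver which operates at its single-user capacity, and which hears every user, imposes an outer bound with finite slopes at its successive-decoding point. Interference alignment may violate the multiple-access bound of that receiver elsewhere, but it cannot improve this point lexicographically. Under the conditions of Theorem 2, the point is achievable with Gaussian codebooks and is the corner point. This settles all the corner points of the symmetric $K$-user GIC for $0<a\le1+P$, at every power.

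The following problems are not resolved here.

1. When the conditions of Theorem 2 fail, another receiver may limit the rates. Theorem 1 remains valid but need not be tight. For a weak three-user GIC, this concerns at most three of the six orderings.
2. For the symmetric GIC with $K\ge3$, neither Corollary 1 nor [10] covers the range $1+P<a<2+P+1/P$, in which the transition of Remark 3 takes place.
3. Theorem 2 identifies only part of the normal cone at $R^*$. Example 1 shows that the constant $L$ must grow with the powers, and its correct order of growth remains to be found.
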